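\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\alph*)}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\bS}{\mathbf S}
\newcommand{\sC}{\mathsf C}
\newcommand{\free}{\mathrm{free}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\title{The Energy Needed to Steer Network Opinion in\\
\ER{} Graphs with Moderately Sparse Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

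\begin{document}
\maketitle

\begin{abstract}
An agent steers DeGroot opinion dynamics on an \ER{} graph with $N$ vertices and edge probability $p$ by acting on $s$ individuals per step. Rank tests tell whether she can succeed. We study the input energy she needs, in the worst case over unit targets and with no limit on the horizon. Put $d=Np/(1-p)$, $\Delta=Np(1-p)$ and $K=\lfloor N/s\rfloor$. For directed graphs, assume that $\log N$, $N/s$ and the reciprocal distance from $N/s$ to the integers are at most a small fixed power of $\Delta$. We find the least energy over all schedules up to a factor $1+o(1)$. It is an explicit expression whose exponential part is $(ed)^K$. Any schedule prescribed in advance attains it with high probability, so neither the sparsity pattern nor optimization of the supports changes the leading term. Undirected graphs behave differently. When $N/s$ tends to a large non-integer constant and $\Delta\gg\log^6N$, the best constant support costs $((e+o_K(1))d)^K$, while a single change of support lowers the cost to $((e/2+o_K(1))d)^K$. The results extend to independent, identically distributed bounded edge weights.
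\end{abstract}

\noindent\textbf{Key words.} Opinion dynamics, sparse control, control energy, actuator scheduling, \ER{} graph, free probability

\section{Introduction}

Suppose that $N$ people repeatedly average the opinions of their neighbors in a random graph, while an outside agent alters the opinions of at most $s$ of them at each step. The opinion vector obeys
\begin{equation}\label{eq:model}
x_t=\bar A x_{t-1}+v_t,\qquad t=1,2,\dots,
\end{equation}
where $\bar A$ is the row-normalized weighted adjacency matrix. The support of $v_t$ must lie in a member of a given family $\cU$ of $s$-element sets. Joseph, Nettasinghe, Krishnamurthy and Varshney \cite{JNKV} introduced this problem and bounded the probability that every opinion vector can be reached.

Reachability does not say how large the inputs must be. Averaging erases differences of opinion quickly, so an early input has to be very large to leave a trace at the deadline. This raises the question studied here: \emph{what is the least energy with which the agent can reach every unit target, and how much does she gain by choosing well whom to influence?} The minimum runs over exponentially many schedules, and the agent may choose among them after seeing the graph.

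\begin{theorem}[Informal statement of main results]
Consider unweighted graphs with edge probability $p$. Put $d=Np/(1-p)$ and $\Delta=Np(1-p)$, and write $N/s=K+\theta$ with $K$ an integer and $0<\theta<1$. The following hold with high probability.
\begin{enumerate}
\item \emph{Directed graph.} Suppose that $\log N$, $N/s$, $1/\theta$ and $1/(1-\theta)$ are at most $\Delta^c$, for a small absolute constant $c>0$. For every nonempty $\cU$, the least energy is
\[
(1+o(1))\Big(\frac{Nd}{s}\Big)^{K}
\min_{0<\xi<1-\theta}\ \frac{\theta+\xi}{(1-\theta-\xi)\,\xi\prod_{k=1}^{K-1}(k-\xi)} .
\]
Any one schedule prescribed in advance attains this value.
\item \emph{Undirected graph.} Suppose that $K$ is large and fixed, $\theta$ tends to a limit in $(0,1)$, and $\Delta\gg\log^6N$. The best constant support needs energy $((e+o_K(1))d)^K$. One switch between two disjoint supports needs only $((e/2+o_K(1))d)^K$. Every schedule needs at least $((1/4-o_K(1))d)^K$.
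\end{enumerate}
\end{theorem}

Three conclusions follow in these regimes.
\begin{itemize}
\item The exponent of $d$ is the staircase function $\lfloor N/s\rfloor$ of the budget. Adding edges makes manipulation much more expensive.
\item In directed graphs, optimizing the supports gains only a factor $1+o(1)$. A fixed set of $s$ people is asymptotically as good as the best time-varying choice.
\item In undirected graphs, time variation gains a factor $e^{\Theta(N/s)}$, although all individuals are statistically alike.
\end{itemize}

The relevant eigenvalue of the controllability Gramian is exponentially small in $K$, so direct perturbation bounds are of little use when $K$ grows. We treat the whole rescaled trajectory as the unknown. This gives a saddle-point matrix that is affine in the random entries. In the directed case we factor its free-probability model explicitly and show that it has a polynomial spectral gap up to an explicit edge. Beyond the edge, many eigenvalues change sign. Their number is concentrated strongly enough for a union bound over all schedules.

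\subsection{Practical context and examples}
The family $\cU$ describes what a campaign can organize. It may be free to contact any $s$ people, may have a quota in each region, or may have to address whole communities. These are the unconstrained, piece-wise and block patterns of \cite{JNKV}. A campaign with permanent representatives has $|\cU|=1$. In the directed model, all four need asymptotically the same energy. In the undirected model, a campaign with two disjoint teams does exponentially better than a campaign with one.

\subsection{Related work}
Joseph and Murthy \cite{JM} gave a rank test for controllability with sparse inputs, and \cite{JNKV} extended it to patterns and random graphs. O'Rourke and Touri \cite{OT} proved controllability of dense random graphs from one fixed input vector. These results do not estimate energy.

Pasqualetti, Zampieri and Bullo \cite{PZB} proved exponential lower bounds on the energy for fixed actuators, and Olshevsky \cite{Ols} related such bounds to logarithmic capacity. Yan et al.\ \cite{Yan} reported growth exponential in $N/s$ for continuous-time networks. For time-varying supports, Siami, Olshevsky and Jadbabaie \cite{SOJ} approximate the full Gramian under a budget that holds on average over time. Under a budget at every step, Ballotta, Joseph and Thete \cite{BJT} guarantee full rank and reduce the energy heuristically. The optimization problem is Problem 12 of the survey \cite{Survey}. Nozari, Pasqualetti and Cort\'es \cite{NPC}, working mainly with the trace of the Gramian, attribute the benefit of time variation to heterogeneity of the nodes. We know of no earlier asymptotic evaluation of the worst-case energy of an optimal schedule on a random graph.

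Several of our tools are borrowed. Linearization follows Haagerup and Thorbj{\o}rnsen \cite{HT}, and the factorization on Fock space is in the spirit of Lehner \cite{Leh}. We use the comparison theorems of \cite{BBvH,BvH} and the concentration argument of Guionnet and Zeitouni \cite{GZ}. The undirected case uses the block form \cite{BV} of Trotter's tridiagonalization \cite{Tro}.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:model} defines the model. Section~\ref{sec:test} gives a deterministic test for the energy. Sections~\ref{sec:dir} and~\ref{sec:undir} state the results for directed and undirected graphs. The main proofs are in the appendices.

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $\Pi$ is the projection onto $\one^\perp$. We put $\tr=\Tr/N$ for matrices of every size. The letter $C$ denotes absolute constants that may change between occurrences.

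\section{Opinion Dynamics Model}\label{sec:model}

\subsection{Random graph model}
\begin{definition}[Weighted \ER{} model]
Fix a distribution on $[0,1]$, which may depend on $N$, with mean $m$ and variance $\sigma^2>0$. Let $Z$ be an $N\times N$ matrix with zero diagonal. In the \emph{directed} model its off-diagonal entries are independent samples from this distribution. In the \emph{undirected} model $Z$ is symmetric, with independent samples above the diagonal. Let $D$ be the diagonal matrix of row sums, and set
\[
\bar A=D^{-1}Z,\qquad d=Nm^2/\sigma^2,\qquad \Delta=N\sigma^2 .
\]
\end{definition}
The Bernoulli distribution gives the unweighted graph, with $d$ and $\Delta$ as in the introduction. Since $\sigma^2\le m$, we always have $d\ge\Delta$. Zero rows have negligible probability below and may be normalized arbitrarily. The edge weights here are independent, whereas the formal model of \cite{JNKV} has a weight matrix of rank one. The unweighted graph is the basic case of both.

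\subsection{Sparsity model and control energy}
Throughout,
\[
\alpha=s/N,\qquad K=\lfloor N/s\rfloor,\qquad \theta=N/s-K,\qquad \kappa=K!\,\alpha^K .
\]
\begin{definition}[Schedule and energy]
A \emph{schedule} is a sequence $\bS=(S_0,S_1,\dots)$ of $s$-element subsets of $\{1,\dots,N\}$, where $S_k$ is the support available $k$ steps before the deadline. Let $P_k$ be the coordinate projection onto $S_k$. Define
\[
\Gamma_T=\sum_{k=0}^{T-1}\bar A^kP_k(\bar A^\top)^k,\qquad
\cE(\bS)=\inf_{T\ge1}\frac1{\lambda_{\min}(\Gamma_T)} .
\]
For a nonempty family $\cU$ of $s$-element sets, $\cE_*(\cU)$ is the infimum of $\cE(\bS)$ over schedules with all $S_k\in\cU$.
\end{definition}
The least value of $\sum_t\|v_t\|^2$ that moves \eqref{eq:model} from $0$ to $x$ in $T$ steps is $x^\top\Gamma_T^{-1}x$. Thus $\cE(\bS)$ is the energy needed for the worst unit target. The family $\cU$ is deterministic, but the optimal schedule may depend on the graph.

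\section{A Spectral Test for Control Energy}\label{sec:test}

This section is deterministic. Assume $\theta>0$, fix a schedule, and put $r_k=\sqrt{k\alpha}$. Then $r_1^2\cdots r_K^2=\kappa$. Define
\begin{align*}
V_k&=\{z\perp\one:P_kz=0\}\quad(0\le k<K),& V_K&=\{z\perp\one:P_Kz=z\},\\
U_k&=\one^\perp\quad(1\le k<K),& U_K&=V_K .
\end{align*}
Let $n=\sum_{k=1}^K\dim U_k$. Given an $N\times N$ matrix $X$, let $H_\lambda(X)$ be the symmetric matrix of the quadratic form
\begin{equation}\label{eq:H}
\|z_K\|^2-\lambda\|z_0\|^2+2\sum_{k=1}^K\langle u_k,\,Xz_{k-1}-r_kz_k\rangle,
\qquad z_k\in V_k,\quad u_k\in U_k .
\end{equation}
The $z_k$ represent a rescaled trajectory of the transposed system that avoids the first $K$ supports. The $u_k$ are Lagrange multipliers.

\begin{theorem}[Spectral test]\label{thm:test}
Let $\bar A$ be row-stochastic, and suppose that $Y=\sqrt d\,\Pi\bar A^\top$ has norm at most $4$. Let $M\ge\max\{2,N/s,1/\theta\}$, $0<\lambda\le M$ and $d\ge M^{20}$.
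\begin{enumerate}
\item If $\|H_t(Y)^{-1}\|\le M$ for all $t\in[0,\lambda]$, then $\cE(\bS)\le(1+1/M)\,d^K/(\kappa\lambda)$.
\item If $H_\lambda(Y)$ has at least $n+2$ eigenvalues below $-1/M$, then $\cE(\bS)\ge d^K/(\kappa\lambda)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:test}. \end{proof}

Both conditions are stable under perturbations of $Y$ that are polynomially small in $M$, even though the energy is exponentially large in $K$.

\section{Control Energy of Opinions in a Directed Graph}\label{sec:dir}

Define
\begin{equation}\label{eq:lambda}
\lambda(\xi)=\frac{\xi}{K}\,\frac{1-\theta-\xi}{\theta+\xi}\prod_{k=1}^{K-1}\Big(1-\frac\xi k\Big),\qquad
\lambda_*=\max_{0\le\xi\le1-\theta}\lambda(\xi),\qquad
\cE_0=\frac{d^K}{\kappa\lambda_*}.
\end{equation}

\begin{theorem}[Energy in directed \ER{} graphs]\label{thm:dir}
There is an absolute constant $c>0$ such that the following holds in the directed model for all large $N$. Put $\ell=\Delta^c$, and assume
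\begin{equation}\label{eq:range}
\log N\le\ell,\qquad N/s\le\ell,\qquad 1/\ell\le\theta\le1-1/\ell .
\end{equation}
\begin{enumerate}
\item With probability at least $1-1/N$, all schedules simultaneously satisfy $\cE(\bS)\ge(1-3/\ell)\cE_0$.
\item Each deterministic schedule satisfies $\cE(\bS)\le(1+3/\ell)\cE_0$ with probability at least $1-1/N$.
\end{enumerate}
Hence, for each nonempty $\cU$, we have $|\cE_*(\cU)/\cE_0-1|\le3/\ell$ with probability at least $1-2/N$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:dir}. \end{proof}

\subsection{Dependence on parameters}
\begin{itemize}
\item \emph{Sparsity.} For $s>N/2$ the formula reduces to $\cE_0=d/(\sqrt\alpha-\sqrt{1-\alpha})^2$. For fixed $\theta$ and $K\to\infty$, the maximizer in \eqref{eq:lambda} is asymptotic to $1/\log K$, and Stirling's formula gives
\[
\cE_0\sim\frac{\theta e^{1+\theta}}{(1-\theta)\sqrt{2\pi}}\,\sqrt K\,(\log K)\,(ed)^K .
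\]
\item \emph{Connectivity and weights.} They enter $\cE_0$ only through $d$. The theorem starts at polylogarithmic degrees. For unweighted graphs with fixed $p\in(0,1)$, it reaches budgets of order $N^{1-c}$.
\item \emph{Pattern.} The probability bounds in \cite{JNKV} depend on the number of admissible supports. The leading term of the energy does not.
\end{itemize}

The condition on $\theta$ can be dropped if only the base of the exponential is wanted.

\begin{corollary}
In the directed model, suppose that $\log N\le\Delta^c$, $N/s\le\Delta^c-2$ and $N/(s\log d)\to\infty$. Then $\cE_*(\cU)^{s/N}/d\to e$ in probability for every sequence of nonempty families $\cU$.
\end{corollary}
\begin{proof}
Choose integers $s_-\le s\le s_+$ such that $N/s_\pm$ is within $2$ of $N/s$ and has fractional part in $[1/4,3/4]$. This is possible because $N/s^2\to0$. For these budgets, $\cE_0=K^{O(1)}(ed)^{N/s+O(1)}$. Enlarging supports cannot increase the energy. Apply part (a) with $s_+$, and part (b) to an $s_-$-element subset of a member of $\cU$.
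\end{proof}

\subsection{Design of sparse inputs}
Under \eqref{eq:range} no combinatorial search is needed. Choose any $S\in\cU$ in advance, set $S_k=S$, and take $T$ large. The least-squares inputs
\[
v_{T-k}=P_k(\bar A^\top)^k\,\Gamma_T^{-1}\big(x_{\rm target}-\bar A^{\,T}x_0\big)
\]
have asymptotically optimal worst-case energy. Their values depend on the graph, but their supports do not.

\section{Control Energy of Opinions in an Undirected Graph}\label{sec:undir}

\begin{theorem}[Gain from switching in undirected \ER{} graphs]\label{thm:undir}
For every $\theta_0\in(0,1)$ and $\epsilon\in(0,1/4)$ there is $K_0$ with the following property. In the undirected model, fix $K\ge K_0$, and let $N\to\infty$ with $N/s\to K+\theta_0$ and $\Delta/\log^6N\to\infty$. Let $S,S'$ be deterministic disjoint sets of size $s$. With probability tending to one:
\begin{enumerate}
\item All constant schedules satisfy $\cE(\bS)\ge((e-\epsilon)d)^K$. The schedule $S_k=S$ satisfies $\cE(\bS)\le((e+\epsilon)d)^K$.
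\item All schedules with $S_0=\dots=S_{K-1}$ satisfy $\cE(\bS)\ge((e/2-\epsilon)d)^K$. The schedule with $S_k=S$ for $k<K$ and $S_k=S'$ for $k\ge K$ satisfies $\cE(\bS)\le((e/2+\epsilon)d)^K$.
\item All schedules satisfy $\cE(\bS)\ge((1/4-\epsilon)d)^K$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:undir}. \end{proof}

So any pattern containing two disjoint supports beats the best permanent set of individuals by a factor $2^{K-o(K)}$, even if that set is chosen with full knowledge of the graph.

The mechanism is as follows. The last $K$ inputs miss a subspace of dimension about $\theta s$, which must be served by earlier inputs. Run the transposed dynamics for $K$ steps from a vector in this subspace. Only a fraction $2^{-K+o(K)}$ of the squared norm then lies on $S$. The fraction on a fresh set $S'$ is at least of order $1/K$.

\section{Conclusion}
In the range \eqref{eq:range}, we have determined the optimal energy of sparse control in directed \ER{} networks, including its leading constant, for every sparsity pattern. For undirected networks with a small fixed budget fraction and non-integer $N/s$, we have shown that time variation gives a gain exponential in $N/s$.

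We have not determined the best base over all undirected schedules. Theorem~\ref{thm:undir} places it between $d/4$ and $ed/2$. Also open are the leading constant when $N/s$ is an integer, and budgets below the range \eqref{eq:range}, such as $s=1$.

\appendix

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

We begin with elementary facts about saddle-point matrices.

\begin{lemma}\label{lem:saddle}
Let $H=\left(\begin{smallmatrix}B&L^\top\\L&0\end{smallmatrix}\right)$ be symmetric, where $L$ has $n$ rows. Let $B_\cN$ be the compression of $B$ to $\cN=\ker L$.
\begin{enumerate}
\item $H$ is invertible if and only if $L$ is onto and $B_\cN$ is invertible. In that case the upper left block of $H^{-1}$ is $B_\cN^{-1}\oplus0$, and $\|L^\top u\|\ge\|u\|/\|H^{-1}\|$ for all $u$.
\item If $H$ has $n+j$ eigenvalues below $-t\le0$, then $B_\cN$ has at least $j$ eigenvalues below $-t$.
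\item Let $M\ge1$, $\|B\|\le M$, and $\|L^\top u\|\ge\|u\|/M$ for all $u$. If $B_\cN\succeq I/M$, then $\|H^{-1}\|\le7M^5$. If $B_\cN$ has $j$ eigenvalues at most $-1/M$, then $H$ has at least $n+j$ eigenvalues at most $-1/(5M^5)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the system $Bz+L^\top u=a$, $Lz=b$. The second equation determines the component of $z$ in $\cN^\perp$. The first, projected onto $\cN$, determines the other component, and its remaining part determines $u$. This proves (a) and, on tracking norms, the first claim of (c).

For (b), intersect the span of the $n+j$ eigenvectors with $\{Lz=0\}$. The intersection has dimension at least $j$. Its nonzero vectors satisfy $\langle z,Bz\rangle<-t(\|z\|^2+\|u\|^2)$, so the map $(z,u)\mapsto z$ is injective on it.

For the last claim, let $z'$ range over the span of the $j$ eigenvectors and $u$ over $\R^n$. Put $w=L^\top u/(2M^3)$, which is orthogonal to $z'$. At $(z'-w,u)$ the quadratic form of $H$ is at most
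\[
-\frac{\|z'\|^2}M+2M\|z'\|\|w\|+(M-4M^3)\|w\|^2\le-\frac{\|z'\|^2}{2M}-M^3\|w\|^2 .
\]
The squared norm of $(z'-w,u)$ is at most $\|z'\|^2+5M^8\|w\|^2$. The claim follows by the min-max principle.
\end{proof}

The matrix $H_\lambda(X)$ has this shape, with
\[
\langle z,B_\lambda z\rangle=\|z_K\|^2-\lambda\|z_0\|^2,\qquad (Lz)_k=\Pi_{U_k}Xz_{k-1}-r_kz_k .
\]
An element of $\cN=\ker L$ is determined by $z_0$.

\subsection{Removing the consensus direction}
Put $J=I-\Pi$. Then $\bar A^\top=J+d^{-1/2}Y$ and $JY=0$. Hence $(\bar A^\top)^ky$ converges to $(I-d^{-1/2}Y)^{-1}Jy$, which is within $8d^{-1/2}\|Jy\|$ of $Jy$. Since $\|P_kJy\|=\sqrt\alpha\|Jy\|$ and $8d^{-1/2}<\sqrt\alpha$, we have $y^\top\Gamma_Ty\to\infty$ unless $y\perp\one$. The forms $y^\top\Gamma_Ty$ increase with $T$, so compactness of the sphere gives
\begin{equation}\label{eq:dual}
\frac1{\cE(\bS)}=\min_{y\perp\one,\ \|y\|=1}\ \sum_{k\ge0}d^{-k}\|P_kY^ky\|^2 .
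\end{equation}

\subsection{The upper bound}
The compression of $B_t$ to $\cN$ is positive semidefinite at $t=0$ and invertible for $t\in[0,\lambda]$. It is therefore positive definite throughout. Thus $\|z_K\|\ge\sqrt\lambda\|z_0\|$ on $\cN$.

Let $y\perp\one$ be a unit vector, and write the sum in \eqref{eq:dual} as $\kappa d^{-K}\omega^2$. Put $y_k=Y^ky/(r_1\cdots r_k)$ and $z_k=\Pi_{V_k}y_k$. Since $r_k\le1$,
\[
\omega^2\ge\|z_K\|^2+d\sum_{k<K}\|P_ky_k\|^2 .
\]
For $k<K$, the relation $y_k\perp\one$ gives
\[
\|y_k-z_k\|\le(1-\alpha)^{-1/2}\|P_ky_k\|\le M\|P_ky_k\|,
\]
because $1-\alpha\ge\alpha\theta$. Consequently $\|Lz\|\le5M\omega/\sqrt d$. By Lemma~\ref{lem:saddle}(a), some $z'\in\cN$ is within $5M^2\omega/\sqrt d$ of $z$. Applying $\|z'_K\|\ge\sqrt\lambda\|z'_0\|$ yields $\sqrt\lambda\le(1+11M^3/\sqrt d)\,\omega$. As $d\ge M^{20}$, this proves (a).

\subsection{The lower bound}
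By Lemma~\ref{lem:saddle}(b), there is a two-dimensional subspace of $\cN$ whose nonzero vectors satisfy
\[
\|z_K\|^2+\|z\|^2/M<\lambda\|z_0\|^2 .
\]
Choose such a vector with $P_KYz_{K-1}\perp\one$, and put $y=z_0$. Then $Y^ky=r_1\cdots r_kz_k$ and $P_kY^ky=0$ for $k<K$. Moreover $\|P_KY^Ky\|^2=\kappa\|z_K\|^2$. Since $\|Y\|\le4$ and $r_K^2\ge1/2$, the sum in \eqref{eq:dual} is at most
\[
\kappa d^{-K}\Big(\|z_K\|^2+\frac{1024}d\|z_{K-1}\|^2\Big)\le\kappa d^{-K}\lambda\|y\|^2 .
\]
This proves (b).\qed

\section{Toolbox}\label{app:tools}

Let $l_i$ be the creation operators on full Fock space, and let $\tau$ be the vacuum state. Then $l_i^*l_j=\delta_{ij}I$, each $l_i^*$ annihilates the vacuum, and the operators $l_i+l_i^*$ are free semicircular variables. We use the following weakened combination of the spectrum and resolvent comparison theorems in Section~2 of \cite{BBvH} and Section~2 of \cite{BvH}.

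\begin{theorem}[\cite{BBvH,BvH}]\label{thm:compare}
Let $H=A_0+\sum_ix_iA_i$, where the $A_i$ are real symmetric $n'\times n'$ matrices and the $x_i$ are independent with mean zero and variance one. Suppose that $v,R\le1$ and
\[
\Big\|\sum_{i\ge1}A_i^2\Big\|\le1,\qquad \|x_iA_i\|\le R,\qquad \sum_{i\ge1}|\Tr A_iQ|^2\le v^2\|Q\|_F^2\quad\text{for all }Q.
\]
Let $H^{\rm G}$ be obtained by replacing the $x_i$ by independent standard Gaussians, and let $H^\free=A_0\otimes I+\sum_iA_i\otimes(l_i+l_i^*)$.
\begin{enumerate}
\item Let $t\ge1+\log n'$. With probability at least $1-2n'e^{-t}$, every eigenvalue of $H$ is within $C(v^{1/2}+R^{1/3})t$ of the spectrum of $H^{\rm G}$, and within the same distance of the spectrum of $H^\free$.
\item For smooth compactly supported $\varphi$, the matrices $\E\varphi(H)$, $\E\varphi(H^{\rm G})$ and $({\rm id}\otimes\tau)\varphi(H^\free)$ differ in norm by at most $C(v^2+R)\sum_{j\le6}\|\varphi^{(j)}\|_{L^1}$.
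\end{enumerate}
\end{theorem}

In either graph model, fill the diagonal of $Z$ with further independent samples to obtain $Z'$. Put
\[
X=(Z'-m\one\one^\top)^\top/\sqrt\Delta .
\]
The entries of $X$ have variance $1/N$ and size at most $\Delta^{-1/2}$. The random part of $H_\lambda(X)$ is a compression of the symmetric dilation of $I_K\otimes X$. So Theorem~\ref{thm:compare} applies to each deterministic schedule, with $R=\Delta^{-1/2}$ and $v^2\le CK/N$. Set
\[
\varepsilon=CK\Delta^{-1/6}\log N .
\]
The distance in (a) is then at most $\varepsilon$ with probability $1-N^{-10}$, and the prefactor in (b) is at most $\varepsilon$.

Since $\sqrt{d\Delta}=Nm$, we have
\[
Y=\Pi\big(X-\Delta^{-1/2}\operatorname{diag}Z'\big)\,NmD^{-1}.
\]
Apply Theorem~\ref{thm:compare} to the dilation of $X$, and Bernstein's inequality to the row sums. Under the hypotheses of either main theorem, with probability at least $1-N^{-9}$,
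\begin{equation}\label{eq:approx}
\|X\|,\ \|Y\|\le2+o(1),\qquad \|H_\lambda(Y)-H_\lambda(X)\|\le\|Y-\Pi X\|\le\varepsilon .
\end{equation}
The second bound holds for all schedules and all $\lambda$, because every $u_k$ in \eqref{eq:H} is orthogonal to $\one$.

The next lemma handles schedules chosen after seeing the graph.

\begin{lemma}\label{lem:uniform}
Let $M\ge K$ and $\Delta\ge CM^7$. Suppose that for each deterministic schedule in some class, the expected number of eigenvalues of $H_\lambda(X)$ that are at most $-4/M$ is at least $n+2N/M$. Then, with probability at least $1-e^{-N}$, for every schedule in the class $H_\lambda(X)$ has at least $n+N/M$ eigenvalues below $-2/M$.
\end{lemma}
\begin{proof}
Put $F_j(t)=\max\{-t-j/M,0\}$. The function $\frac M2(F_2-F_4)$ lies between the indicators of $(-\infty,-4/M]$ and $(-\infty,-2/M)$. Each $\Tr F_j(H_\lambda(X))$ is a convex function of the independent entries of $Z'$. By the Hoffman--Wielandt inequality, its Lipschitz constant is at most $4K\sqrt{N/\Delta}$.

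Talagrand's inequality \cite{Tal} says that a convex $1$-Lipschitz function of independent variables in $[0,1]$ deviates from its mean by $t$ with probability at most $Ce^{-t^2/C}$. A deviation of $N/M^2$ in either trace therefore has probability at most $C\exp(-N\Delta/(CM^6))$. The matrix depends only on $(S_0,\dots,S_K)$, for which there are at most $2^{(K+1)N}$ choices. A union bound finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:dir}}\label{app:dir}

Call a positive quantity \emph{moderate} if it lies between $\ell^{-C}$ and $\ell^C$, with $C$ independent of $c$. We choose $c$ last. Then $\varepsilon$, $1/\Delta$, $1/d$ and $1/N$ are smaller than each of the finitely many moderate quantities with which we compare them.

\subsection{The function $\lambda(\xi)$}
We have $\xi\lambda'(\xi)/\lambda(\xi)=1-\psi(\xi)$, where
\[
\psi(\xi)=\frac\xi{\theta+\xi}+\frac\xi{1-\theta-\xi}+\sum_{k=1}^{K-1}\frac\xi{k-\xi}.
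\]
Here $\psi(0)=0$ and $\psi'\ge1$. Hence $\lambda$ increases up to a unique maximizer $\xi_*$, at which $\psi(\xi_*)=1$. The second term shows that $\xi_*\le(1-\theta)/2$.

On $[0,(1-\theta)/2]$ we have $\psi(\xi)\le5\ell\xi$ and $\psi'\le\ell^C$. Also $\prod_{k<K}(1-\xi/k)\ge1/K$ there. It follows that $\xi_*\ge1/(5\ell)$, that $\lambda_*\le1$ is moderate, and that $1-\lambda(\xi_*-t)/\lambda_*\le\ell^Ct^2$ for $0\le t\le\xi_*/2$. We may therefore fix a moderate $\delta\le\xi_*/4$ such that
\begin{equation}\label{eq:delta}
\lambda_1=\lambda(\xi_*-2\delta),\quad\lambda_2=\lambda(\xi_*-\delta)
\qquad\text{satisfy}\qquad
2\ell^2\,\frac{\lambda_*-\lambda_1}{\lambda_*}\le\frac{\alpha\delta}4 .
\end{equation}
In particular, $\lambda_2\ge(1-1/\ell)\lambda_*$.

\subsection{The free model}
Fix a deterministic schedule, and let $H^\free_\lambda$ be the free model of $H_\lambda(X)$.

\begin{proposition}\label{prop:free}
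Let $0\le\xi\le\xi_*-\delta$ and $\lambda=\lambda(\xi)$. Then $\|(H_\lambda^\free)^{-1}\|\le\ell^C$, and
\[
\lambda\,\tr\big[({\rm id}\otimes\tau)(H^\free_\lambda)^{-1}\big]_{z_0z_0}=\alpha\xi+O(\ell^C/N).
\]
\end{proposition}

\begin{proof}
Write $H_\lambda^\free=A_0+\sC+\sC^*$ with $\sC=\sum_iA_i\otimes l_i$. For a deterministic matrix $Q$,
\[
\sC^*Q\sC=\eta(Q):=\sum_{i\ge1}A_iQA_i .
\]
Call $z_0$ level $0$ and $(z_k,u_k)$ level $k$. Suppose that $Q$ is block diagonal with respect to the levels. For an $N\times N$ matrix $F$ we have $\E XFX^\top=\E X^\top FX=(\tr F)I$ and $\E XFX=F^\top/N$. Hence, up to an error of norm at most $2K^2\|Q\|/N$, the matrix $\eta(Q)$ is block diagonal and acts as the scalar
\begin{equation}\label{eq:eta}
\tr Q_{u_ku_k}\ \text{ on }z_{k-1},\qquad \tr Q_{z_{k-1}z_{k-1}}\ \text{ on }u_k,\qquad 0\ \text{ on }z_K .
\end{equation}
The overlaps between the supports do not appear in \eqref{eq:eta}. This is where directedness is used.

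\medskip\noindent\emph{Step 1: an approximate solution of $A_0=G^{-1}+\eta(G)$.}
For $1\le k\le K$ put $q_k=1-\alpha(k-\xi)$. Then $q_k=q_{k+1}+\alpha$ for $k<K$, and $q_K=\alpha(\theta+\xi)$. Define $g_0,\dots,g_{K-1}$ and $h_1,\dots,h_{K+1}$ by
\[
g_{K-1}=K\alpha\,\frac{\theta+\xi}{1-\theta-\xi},\qquad g_k=\Big(1-\frac\xi k\Big)g_{k-1},\qquad h_k=\frac{q_k}{g_{k-1}},\qquad h_{K+1}=1 .
\]
Let $\rho_k=g_{k-1}h_{k+1}+r_k^2$. By \eqref{eq:lambda}, $\lambda g_0=\alpha\xi$. For $1\le k<K$ we have $\rho_k=r_k^2(1-\alpha)/(1-q_k)$. Substitution gives
\begin{equation}\label{eq:dyson}
g_0=\frac{1-\alpha}{h_1-\lambda},\qquad
g_k=\frac{(1-\alpha)g_{k-1}}{\rho_k},\qquad
h_k=\frac{(1-\alpha)h_{k+1}}{\rho_k}+\frac\alpha{g_{k-1}},\qquad
h_K=\frac\alpha{\rho_K},
\end{equation}
where $1\le k<K$. The numbers $g_k$, $h_k$, $\rho_k$, $q_k$, $1-q_k$, $\alpha-q_K$, $1-\alpha$ and $h_1-\lambda$ are all moderate.

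Let $G$ be the inverse of the matrix of the form
\[
\|z_K\|^2-\lambda\|z_0\|^2+\sum_{k=1}^K\big(h_k\|z_{k-1}\|^2-g_{k-1}\|u_k\|^2-2r_k\langle u_k,z_k\rangle\big).
\]
It is block diagonal with respect to the levels. On level $0$ it equals $(h_1-\lambda)^{-1}$. On level $k$ it equals
\[
\frac1{\rho_k}\begin{pmatrix}g_{k-1}&-r_k\\-r_k&-h_{k+1}\end{pmatrix}\ \text{ on }V_k\oplus V_k,
\qquad -\frac1{g_{k-1}}\ \text{ on }U_k\ominus V_k .
\]
For $k<K$ we have $\dim V_k=(1-\alpha)N-1$ and $\dim(U_k\ominus V_k)=\alpha N$, while $\dim V_K=\alpha N-1$. Thus \eqref{eq:eta} and \eqref{eq:dyson} give $A_0=G^{-1}+\eta(G)+O(\ell^C/N)$. Equivalently,
\begin{equation}\label{eq:factor}
H^\free_\lambda=(I+G\sC)^*\,G^{-1}\,(I+G\sC)+O(\ell^C/N)
\end{equation}
in operator norm.

\medskip\noindent\emph{Step 2: $G\sC$ is a strict contraction in a suitable norm.}
Put $\zeta=\delta/(K+1)$ and $f_k=1+k\zeta$. Define
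\[
\gamma_{K-1}=f_{K+1}\Big(\frac1{q_K}+\frac1{\alpha-q_K}\Big),\qquad
\gamma_{k-1}=\gamma_k+\frac{f_k}{1-q_k}\quad(1\le k<K),
\]
and $\chi_k=\gamma_{k-1}-f_k/q_k$ for $1\le k\le K$. These numbers are moderate and at least $1$. Since $\psi(\xi)\le1-\delta$,
\begin{equation}\label{eq:boundary}
\alpha\xi\gamma_0\le f_{K+1}\psi(\xi)\le(1+\delta)(1-\delta)\le1 .
\end{equation}
Let $Q_0$ act as $h_k\chi_k$ on $z_{k-1}$, as $g_{k-1}\gamma_{k-1}$ on $u_k$, and as $0$ on $z_K$. We compute the block traces of $Q'=GQ_0G$, omitting errors $O(\ell^C/N)$.

For $1\le k<K$ put $a_k=g_{k-1}h_{k+1}/\rho_k$. Then $a_k=q_{k+1}/(1-\alpha)$ and $1-a_k=(1-q_k)/(1-\alpha)$. We obtain
\begin{align*}
g_k^{-1}\tr Q'_{z_kz_k}&=a_k\chi_{k+1}+(1-a_k)\gamma_{k-1}=\gamma_k-\frac\zeta{1-\alpha},\\
g_{k-1}\tr Q'_{u_ku_k}&=q_k\gamma_{k-1}+q_{k+1}(1-a_k)(\chi_{k+1}-\gamma_{k-1})=q_k\chi_k-(1-a_k)\zeta .
\end{align*}
At the two ends, using \eqref{eq:boundary},
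\begin{align*}
g_0^{-1}\tr Q'_{z_0z_0}&=\frac{q_1\chi_1}{1-\alpha}=\gamma_0+\frac{\alpha\xi\gamma_0-f_1}{1-\alpha}\le\gamma_0-\frac\zeta{1-\alpha},\\
g_{K-1}\tr Q'_{u_Ku_K}&=\frac{q_K^2}\alpha\,\gamma_{K-1}=q_K\chi_K-\zeta .
\end{align*}
So on every block except $z_K$, the scalar that \eqref{eq:eta} assigns to $Q'$ falls short of $Q_0$ by a moderate amount. Obtain $Q$ from $Q_0$ by placing a sufficiently small moderate scalar on $z_K$. After absorbing the errors,
\[
\ell^{-C}I\preceq Q\preceq\ell^CI,\qquad (G\sC)^*Q(G\sC)=\eta(GQG)\preceq(1-\ell^{-C})Q .
\]
The Neumann series now gives $\|(I+G\sC)^{-1}\|\le\ell^C$.

\medskip\noindent\emph{Step 3: inversion.}
By \eqref{eq:factor},
\[
(H^\free_\lambda)^{-1}=(I+G\sC)^{-1}G\,(I+\sC^*G)^{-1}+O(\ell^C/N),
\]
and this has norm at most $\ell^C$. Since $\sC^*$ annihilates the vacuum, the vacuum expectation of the product is $G$. Finally, $\lambda\tr G_{z_0z_0}=\lambda g_0+O(\ell^C/N)$ and $\lambda g_0=\alpha\xi$.
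\end{proof}

\subsection{A prescribed schedule}
Apply Proposition~\ref{prop:free} and Theorem~\ref{thm:compare}(a) on a grid in $[0,\lambda_2]$ with a sufficiently fine moderate mesh. Since $\|H_t-H_{t'}\|\le|t-t'|$, there is a moderate $M$ for which the event
\[
\Omega=\big\{\|H_t(X)\|\le M\text{ and }\|H_t(X)^{-1}\|\le M\text{ for all }t\in[0,\lambda_2]\big\}
\]
has probability at least $1-N^{-8}$. We take $M\ge\ell$ so large that the same bounds hold for $H_t^\free$. On $\Omega$ and \eqref{eq:approx} we have $\|H_t(Y)^{-1}\|\le2M$ for $t\in[0,\lambda_2]$. Theorem~\ref{thm:test}(a) and the bound $\lambda_2\ge(1-1/\ell)\lambda_*$ prove part (b).

\subsection{All schedules}
Keep a deterministic schedule for the moment. Let $\mu_1,\mu_2,\dots$ be the eigenvalues of the form $\|z_K\|^2$ relative to $\|z_0\|^2$ on the space $\cN$ associated with $X$. There are at most $N$ of them. By Lemma~\ref{lem:saddle}(a), on $\Omega$ they all exceed $\lambda_2$. For $t\in[0,\lambda_2]$, the nonzero eigenvalues of the $z_0z_0$ block of $H_t(X)^{-1}$ are the numbers $1/(\mu_i-t)$.

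Apply Theorem~\ref{thm:compare}(b) to a smooth cutoff of $1/x$ that equals $1/x$ for $1/M\le|x|\le M$. Together with Proposition~\ref{prop:free} at $\lambda_1$ and $\lambda_2$, this gives
\begin{equation}\label{eq:two}
\frac1N\,\E\Big[1_\Omega\sum_i\Big(\frac{\lambda_2}{\mu_i-\lambda_2}-\frac{\lambda_1}{\mu_i-\lambda_1}\Big)\Big]
=\alpha\delta+O(\ell^C\varepsilon)\ge\frac{3\alpha\delta}4 .
\end{equation}
Every summand is at most $M$. If $\mu_i>(1+1/\ell)\lambda_*$, then by \eqref{eq:delta} the summand is at most
\[
\frac{\mu_i(\lambda_*-\lambda_1)}{(\mu_i-\lambda_*)^2}\le\frac{\alpha\delta}4 .
\]
Let $j$ be the number of indices with $\mu_i\le(1+1/\ell)\lambda_*$. Then \eqref{eq:two} gives $\E[1_\Omega\,j]\ge N\alpha\delta/(2M)$.

Put $\lambda_3=(1+2/\ell)\lambda_*$. On $\Omega$, Lemma~\ref{lem:saddle}(a) at $t=0$ gives $\|z_K\|^2\ge\|z\|^2/M$ on $\cN$, and $\|L^\top u\|\ge\|u\|/M$. On the span of the $j$ corresponding eigenvectors,
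\[
\langle z,B_{\lambda_3}z\rangle\le-\frac{\|z_K\|^2}{\ell+1}\le-\frac{\|z\|^2}{(\ell+1)M}.
\]
By Lemma~\ref{lem:saddle}(c), there is a moderate $M'\ge M$ such that, on $\Omega$, the matrix $H_{\lambda_3}(X)$ has at least $n+j$ eigenvalues at most $-4/M'$. After enlarging $M'$, the expected number of such eigenvalues is at least $n+2N/M'$.

None of these bounds depends on the schedule. By Lemma~\ref{lem:uniform} and \eqref{eq:approx}, with probability at least $1-1/N$, for every schedule $H_{\lambda_3}(Y)$ has at least $n+2$ eigenvalues below $-1/M'$. Theorem~\ref{thm:test}(b) gives $\cE(\bS)\ge\cE_0/(1+2/\ell)$ for all schedules. This proves part (a).\qed

\section{Proof of Theorem~\ref{thm:undir}}\label{app:undir}

In this appendix $o(K)$ refers to $K\to\infty$ with $\theta_0$ fixed. Probabilities refer to $N\to\infty$ with $K$ fixed.

\subsection{Powers of a block tridiagonal matrix}
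\begin{lemma}\label{lem:tri}
Fix $c_0>0$, and let $1/(K+1)\le\alpha\le1/K$. Let $F$ be symmetric and block tridiagonal on $W_0\oplus\dots\oplus W_K$, with diagonal blocks of norm at most $3\sqrt\alpha$. Suppose that its blocks $F_j:W_{j-1}\to W_j$ satisfy
\[
\sqrt\alpha\,\max\{c_0,\sqrt j-3\}\,\|w\|\le\|F_jw\|\le\sqrt\alpha\,(\sqrt j+2)\,\|w\| .
\]
Then, uniformly over such matrices and over unit vectors $y\in W_0$,
\[
\|\Pi_{W_K}F^Ky\|^2=e^{-K+o(K)},\qquad \|F^Ky\|^2=(2/e)^Ke^{o(K)} .
\]
\end{lemma}
\begin{proof}
We have $\Pi_{W_K}F^Ky=F_K\cdots F_1y$. Its squared norm is $K!\alpha^Ke^{O(\sqrt K)}$, which proves the first claim.

For the second, put $\Phi(t)=K^{-1}\log\|e^{KtF}y\|$. We first bound $\Phi$ from above. For a fixed integer $b\ge1$, the Cauchy--Schwarz inequality gives $(\sqrt j+2)^2\le(1+4/b)(j+b)$. Let $g$ be a standard Gaussian and $p_j$ the orthonormal Hermite polynomials. In this basis, multiplication by $g$ is tridiagonal with off-diagonal entries $\sqrt j$. Comparing block norms term by term in the exponential series gives
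\[
\|e^{KtF}y\|\le e^{3\sqrt\alpha K|t|}\,\|e^{\beta g}p_b(g)\|_{L^2},\qquad \beta=K|t|\sqrt{\alpha(1+4/b)} .
\]
The last norm equals $e^{\beta^2}\|p_b(g+2\beta)\|_{L^2}$. Letting $K\to\infty$ and then $b\to\infty$, we get
\begin{equation}\label{eq:Phi}
\Phi(t)\le t^2+o(1)\qquad\text{uniformly for }|t|\le1 .
\end{equation}

Next, $\Pi_{W_K}F^ky=0$ for $k<K$, so $\Psi(w)=w^{-K}\Pi_{W_K}e^{KwF}y$ is an entire function. By the first claim,
\[
\log\|\Psi(0)\|=\log\frac{K^K}{K!}-\frac K2+o(K)=\frac K2+o(K).
\]
Since $F$ is symmetric, $\log\|\Psi(e^{i\phi})\|\le K\Phi(\cos\phi)$. Subharmonicity of $\log\|\Psi\|$ gives
\[
\frac1{2\pi}\int_0^{2\pi}\Phi(\cos\phi)\,d\phi\ge\frac12-o(1).
\]
The average of $\cos^2\phi$ is also $1/2$, and $\Phi$ is Lipschitz with constant $\|F\|\le9$. With \eqref{eq:Phi}, this forces $\Phi(t)\to t^2$ uniformly on $[-1,1]$.

Let $\nu$ be the spectral measure of $F$ at $y$, and take $t=1/\sqrt2$. Under the probability measure $e^{2Ktx-2K\Phi(t)}\nu(dx)$, Chernoff's bound and the convergence of $\Phi$ near $t$ show that $x\to2t=\sqrt2$ in probability. Therefore
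\[
\int x^{2K}\,d\nu\ge2^K\exp\big(2Kt^2-2\sqrt2Kt-o(K)\big)=(2/e)^Ke^{-o(K)} .
\]
The reverse bound follows from $x^{2K}\le(et)^{-2K}e^{2Kt|x|}$ and \eqref{eq:Phi}.
\end{proof}

\subsection{The Gaussian model}
Let $X^{\rm G}$ be a GOE matrix with off-diagonal variance $1/N$, and let $F$ be its compression to $\one^\perp$. Consider a deterministic schedule with $S_0=\dots=S_{K-1}$.

Let $W_K=\one^\perp\ominus V_0$, which has dimension $s$. Orthogonalize $W_K,FW_K,\dots,F^{K-1}W_K$ successively to get $W_K,W_{K-1},\dots,W_1$. Let $W_0$ be the remaining orthogonal complement in $\one^\perp$. It has dimension $\theta s-1$, and $F$ is block tridiagonal in this decomposition.

Expose $F$ on these spaces in the order $W_K,W_{K-1},\dots$. By orthogonal invariance, the compression to the unexposed space remains GOE at each step \cite{Tro,BV}. So the diagonal blocks are GOE matrices of size at most $s$. The block $F_j$ has the singular values of an $s\times((j-1+\theta)s-1)$ Gaussian matrix with entries of variance $1/N$.

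With probability tending to one, the singular values of an $a\times b$ standard Gaussian matrix with $a,b\le N$ lie between $|\sqrt a-\sqrt b|-o(\sqrt N)$ and $\sqrt a+\sqrt b+o(\sqrt N)$. Likewise, each diagonal block has norm at most $2\sqrt\alpha+o(1)$; see \cite{DS}. Hence the hypotheses of Lemma~\ref{lem:tri} hold with probability tending to one, with $c_0$ depending only on $\theta_0$.

Now consider $H_\lambda(X^{\rm G})$. Its space $\cN$ is parametrized by $z_0\in W_0$. On this space,
\begin{equation}\label{eq:zK}
\kappa\|z_K\|^2=\|\Pi_{V_K}F^Kz_0\|^2,\qquad \|z\|=O_K(\|z_0\|).
\end{equation}
Moreover, $L$ has a right inverse of norm $O_{K,\theta_0}(1)$. To see this, solve $Lz=b$ recursively from an unknown $z_0\in\one^\perp$. The conditions $\Pi_{W_K}z_k=0$ for $k<K$ form a block triangular system for the components of $z_0$ in $W_K,\dots,W_1$. Its diagonal blocks are $F_K\cdots F_{K-k+1}/(r_1\cdots r_k)$, and these have bounded inverses.

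By Lemma~\ref{lem:tri} and \eqref{eq:zK}, the ratio $\kappa\|z_K\|^2/\|z_0\|^2$ on $\cN$ is at most $(2/e)^Ke^{o(K)}$, whatever $S_K$ is. It is at most $e^{-K+o(K)}$ if $S_K=S_0$, because then $V_K\subset W_K$.

For the matching lower bounds, note that the law of $F$ is invariant under separate rotations of $W_K$ and $V_0$. Thus $\Pi_{W_K}F^KW_0$ and $\Pi_{V_0}F^KW_0$ are uniformly distributed subspaces of $W_K$ and $V_0$, of dimension less than $\theta s$. Represent such a subspace as the range of a Gaussian matrix. The singular value bounds above show that projection onto a fixed subspace of dimension $s-1$ retains at least a fraction $\sqrt\alpha(1-\sqrt{\theta_0})/3$ of the norm of each of its vectors.

If $S_K=S_0$, apply this to $V_K\subset W_K$. If $S_K\cap S_0=\emptyset$, apply it to $V_K\subset V_0$, noting that Lemma~\ref{lem:tri} gives $\|\Pi_{V_0}F^Ky\|^2=(2/e)^Ke^{o(K)}$ for unit $y\in W_0$. With probability tending to one, uniformly on $\cN\setminus\{0\}$,
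\begin{equation}\label{eq:ratio}
\frac{\kappa\|z_K\|^2}{\|z_0\|^2}=
\begin{cases}
e^{-K+o(K)}&\text{if }S_K=S_0,\\
(2/e)^Ke^{o(K)}&\text{if }S_K\cap S_0=\emptyset .
\end{cases}
\end{equation}

\subsection{Transfer to the graph}
Now fix $K$, so that $\varepsilon\to0$. Below, $M$ is a large constant depending on $K$ and $\theta_0$. The Gaussian version of $X$ differs from $X^{\rm G}$ only by a diagonal matrix whose norm tends to zero in probability.

\emph{Upper bounds on the energy.} Let $\kappa\lambda$ be half the relevant lower bound in \eqref{eq:ratio}. By \eqref{eq:zK} and Lemma~\ref{lem:saddle}(c), $\|H_t(X^{\rm G})^{-1}\|\le M$ for all $t\in[0,\lambda]$. Apply Theorem~\ref{thm:compare}(a) on a fixed finite grid, and then \eqref{eq:approx}. This gives $\|H_t(Y)^{-1}\|\le2M$ on the same interval with probability tending to one. Theorem~\ref{thm:test}(a) yields the upper bounds in (a) and (b) when $K$ is large.

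\emph{Lower bounds on the energy.} Let $\kappa\lambda$ be twice the upper bound on the ratio for the class of schedules in (a), or in (b). By Lemma~\ref{lem:saddle}(c), $H_\lambda(X^{\rm G})$ has at least $n+\theta s-1$ eigenvalues in $[-M,-6/M]$. The probability of this tends to one uniformly over the deterministic schedules in the class.

Apply Theorem~\ref{thm:compare}(b) to a smooth function with values in $[0,1]$ that equals $1$ on $[-M-1,-5/M]$ and is supported in $[-M-2,-4/M]$. The expected number of eigenvalues of $H_\lambda(X)$ at most $-4/M$ is then at least $n+\theta s-o(N)\ge n+2N/M$. Lemma~\ref{lem:uniform}, \eqref{eq:approx} and Theorem~\ref{thm:test}(b) give the lower bounds in (a) and (b), simultaneously over each class.

Part (c) is a dimension count in the manner of \cite{PZB}. Since $Ks<N-1$, every schedule admits a unit vector $y\perp\one$ with $P_kY^ky=0$ for all $k<K$. By \eqref{eq:dual} and \eqref{eq:approx},
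\[
\frac1{\cE(\bS)}\le\sum_{k\ge K}\Big(\frac{\|Y\|^2}d\Big)^k\le(1+o(1))\Big(\frac4d\Big)^K .
\]
This completes the proof.\qed

\end{document}
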